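# The Price of Forgetting in Domain-Shrinking based Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider sequential optimization of a function in a reproducing kernel Hilbert space by domain shrinking, where each pruning decision rests on fresh samples from a grid of at most $m$ points. For Matérn and squared exponential kernels, we determine the optimal regret exponent of such algorithms for every $m$ and every dimension $d$. The regret is $T^{(1+z)/(2+z)+o(1)}$, where $z$ solves an explicit lattice-point problem. Anisotropic boxes attain this rate, and an argument from complex singularity theory shows that no other shape does better. For the Matérn-$\nu$ kernel, the unrestricted minimax exponent is attainable exactly when $m\ge\binom{\lceil\nu\rceil+d-1}{d}$. For the squared exponential kernel, no constant $m$ suffices. We also show that forgetting has an exponential price. To shrink the domain at the rate $T^{-1/(2+\eta)}$, tests that use only their own samples need at least $\eta^{-d}$ points each, whereas $4d^2/\eta^2$ points suffice when tests share samples.

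## 1 Introduction

A learner wishes to maximize an unknown function $f$ on $\mathcal X=[0,1]^d$ from noisy evaluations at sequentially chosen points $x_1,\dots,x_T$. With $f^*=\max f$, its cumulative regret is
$$R(T)=\sum_{t=1}^T\,[f^*-f(x_t)].$$
We assume that $f$ has bounded norm in the reproducing kernel Hilbert space (RKHS) of a Matérn-$\nu$ or squared exponential (SE) kernel. Up to logarithmic factors, the minimax regret is then $T^{(\nu+d)/(2\nu+d)}$ or $\sqrt T$, respectively [4–8].

### 1.1 Domain Shrinking with Local Tests

The GP-ThreDS algorithm of Salgia, Vakili and Zhao [1] replaces a global Gaussian process (GP) model by a sequence of local tests. Each test decides whether a region lies below a threshold and can be pruned. Two features make the tests cheap: their grids have a size independent of $T$, and each test ignores the observations of all earlier ones.

This design raises a quantitative question. *What regret is attainable when every test has $m$ points and only its own samples?* We also ask how much of any loss is due to the small grids and how much to the forgetting.

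### 1.2 Main results

Write $\nu=\infty$ for the SE kernel. For $w\in(0,\infty)^d$, let $\Lambda(w)=\{\alpha\in\mathbb N_0^d:\langle w,\alpha\rangle<1\}$. Call $w$ *admissible* if $|\Lambda(w)|\le m$ and $w_i\ge1/\nu$ for all $i$. Define
$$z=z(m,d,\nu)=\min\{w_1+\dots+w_d:\ w\text{ admissible}\}.\tag{1}$$
The minimum exists because the admissible set is a nonempty closed subset of $[1/m,\infty)^d$.

We prove that the optimal regret exponent of domain shrinking with $m$-point tests is $(1+z)/(2+z)$. The lower bound allows arbitrary grids, pruned regions, stopping rules and confidence bounds. For the SE kernel in two dimensions, the first values are as follows.

| $m$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| optimal $w$ | $(1,1)$ | $(\frac12,1)$ | $(\frac12,\frac12)$ | $(\frac12,\frac12)$ | $(\frac13,\frac12)$ | $(\frac13,\frac13)$ |
| regret exponent | $3/4$ | $5/7$ | $2/3$ | $2/3$ | $11/17$ | $5/8$ |

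A fourth point does not improve the exponent. A fifth does, through increasingly elongated cells, even though the kernel is isotropic.

The main step is an extremal result for GP regression: the largest volume on which $m$ noiseless observations can bring the posterior standard deviation below $\epsilon$ is $\epsilon^{z+o(1)}$.

We then find the grid size needed for order-optimal regret, and show that sharing samples between tests reduces the grid size needed for a given shrinking rate from exponential to quadratic in $d$. Finally, we show that GP-ThreDS itself has worst-case regret $\tilde\Omega(T^{(d+1)/(d+2)})$ for the SE kernel. The bound stated in [1] is therefore not uniform over the RKHS ball.

### 1.3 Related Work

GP confidence bounds were developed in [2, 3]. The near-optimal algorithms of [5–7] use global designs that grow with $T$, and Ma and Scarlett [8] give recent sharp upper and lower bounds. The lower bounds in [4, 8] concern unrestricted algorithms and do not involve the size of a local model.

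Among local methods, zooming [9] bounds $f$ on a region from a single point. Local polynomial models are studied in [10–13], and a partition-based GP method in [14]. Our upper bound is closest to Liu, Wang and Singh [10], and combines barycentric spanners [15] with elimination under misspecification [16]. We know of no earlier lower bound in terms of the grid size for regions of arbitrary shape.

For $\nu=\infty$, the number (1) is the least log canonical threshold of an ideal of colength $m$. The degeneration to monomial ideals that we use is due to de Fernex, Ein and Mustață [17], and the monomial computation to Howald [18]. We need a real volume bound that is uniform over all grids. We obtain it from the theorems of Demailly and Kollár [19] and of Yomdin and Gromov [20]. Log canonical thresholds play a different statistical role in singular learning theory [21]. Our sample-sharing scheme borrows the idea of restricting a polynomial to a curve from local decoding [22].

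## 2 Problem Statement

### 2.1 Problem Formulation

The kernel is known and satisfies $k(x,x)=1$. The RKHS norm of the objective satisfies $\|f\|\le B$. A query returns $f(x_t)+\xi_t$, where the $\xi_t$ are i.i.d. and $\sigma_0$-sub-Gaussian. The learner knows $T$, $B>0$ and $\sigma_0>0$. Distances are in the maximum norm unless indicated.

Fix $\delta_0\in(0,1/20]$ and $\kappa\in(0,\kappa_0]$, where $\kappa_0=\kappa_0(d,\nu)>0$ is specified in Appendix A.1. An *$m$-point shrinking algorithm* maintains a surviving set $A$, initially $\mathcal X$. It divides time into *visits* of at least one query each, and obeys four rules.

**(S1) Small grids.** Before a visit, it chooses a grid $Z\subset\mathcal X$ with $|Z|\le m$ and a test. The test queries points of $Z$ adaptively, stops by time $T$, and outputs a function $U:\mathcal X\to\mathbb R\cup\{\infty\}$.

**(S2) Forgetting.** Each test is valid on its own samples. If it is run on any $g$ with $\|g\|\le B$, then $\Pr(U(x)<g(x))\le\delta_0/T$ for every $x$. The probability is over that visit only, with its grid fixed.

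**(S3) Thresholded pruning.** After a visit, the algorithm chooses a threshold $\tau$ and replaces $A$ by $\{x\in A:U(x)\ge\tau\}$. For every $f$, with probability at least $1-\delta_0$, no threshold exceeds $f^*$.

**(S4) Queries concentrate only through pruning.** If the final set $A_T$ has volume at least $1/2$, then no ball of radius $\kappa$ contains more than $(1-\kappa)T$ of the queries.

All maps are assumed measurable. Grids, tests and thresholds may be chosen using the entire past. Only the evidence that a point lies below the threshold must be fresh. A GP upper confidence bound computed from one visit is an example of (S2).

Some rule like (S4) is needed for a regret lower bound, since any bandit algorithm satisfies (S1)–(S3) by never pruning. We also study the *accuracy*
$$\Delta(T)=\sup_{x\in A_T}[f^*-f(x)],$$
taken to be zero if $A_T$ is empty. Our lower bound on accuracy does not use (S4).

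Let $R_m^*(T)$ be the infimum, over $m$-point shrinking algorithms, of the worst-case expected regret. Constants $c,C>0$ may change from line to line. They may depend on all fixed parameters, but not on $T$, $f$ or the algorithm.

### 2.2 Preliminaries on Gaussian processes

The posterior standard deviation after noiseless observations on $Z$ is
$$\sigma_Z(x)=\sup\{|g(x)|:\|g\|\le1,\ g|_Z=0\}.$$
Define
$$V_m(\epsilon)=\sup_{|Z|\le m}\operatorname{vol}\{x\in\mathcal X:\sigma_Z(x)\le\epsilon\}.$$

We use the following standard facts (see [23]).

* The Matérn RKHS is the Sobolev space $H^{\nu+d/2}(\mathcal X)$. It embeds in the Hölder space $C^{\nu'}$ for every noninteger $\nu'\le\nu$. A smooth bump of height one and radius $r\le1$ has norm at most $Cr^{-\nu}$. For this kernel we put $\omega\equiv1$.
* For the SE kernel with lengthscale $l$, put $\omega(x)=e^{-\|x\|_2^2/(2l^2)}$. The power series of the kernel gives $\|x^\alpha\omega\|\le l^{|\alpha|}\sqrt{\alpha!}$. Derivatives of $f$ of order $n$ along a Euclidean unit vector are at most $Bl^{-n}\sqrt{(2n-1)!!}$ in absolute value.

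In both cases $c\le\omega\le1$ on $\mathcal X$, and $P\omega$ belongs to the RKHS for every polynomial $P$.

## 3 The Box-ThreDS Algorithm

Sec. 3.1 describes the cells and Sec. 3.2 the test run in each cell.

### 3.1 Anisotropic domain shrinking

Take a minimizer $w$ in (1), and let $\mathcal V=\operatorname{span}\{x^\alpha:\alpha\in\Lambda(w)\}$. If $\nu$ is a finite integer, first replace $w$ by $(1+\eta)w$ for an arbitrary $\eta\in(0,1)$. This preserves admissibility.

In epoch $k=0,1,\dots$, divide the $i$th axis into $\lceil2^{kw_i}\rceil$ equal intervals. This gives a partition $\Pi_k$ of $\mathcal X$ into boxes. Set
$$\epsilon_k=C_02^{-k},\qquad s_k=\left\lceil 8m^2\sigma_0^2\,\epsilon_k^{-2}\log(2mT^2/\delta_0)\right\rceil,$$
where $C_0\ge B$ is the constant of Lemma 1 below.

An epoch consists of two *sweeps*. A sweep visits every box of $\Pi_k$ that meets $A$. The threshold starts at $-\infty$.

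### 3.2 The local test

On a visit to a box $Q$, put $S=A\cap Q$ and let $v_1,\dots,v_n$ be a basis of $\mathcal V|_S$, so that $n\le m$. Choose $y_1,\dots,y_n\in S$ for which $|\det(v_i(y_j))|$ is at least half its supremum. By Cramer's rule there are $\ell_1,\dots,\ell_n\in\mathcal V$ such that, on $S$,
$$|\ell_j|\le2,\qquad P=\sum_jP(y_j)\ell_j\quad\text{for all }P\in\mathcal V.\tag{2}$$

The visit proceeds as follows.

* Query each $y_j$ exactly $s_k$ times, and let $\bar Y_j$ be the sample mean. Pad the visit to length $ms_k$ with further queries at $y_1$.
* Put $\hat f=\sum_j\bar Y_j\ell_j$. Output $U=\hat f+2\epsilon_k$ on $S$ and $U=\infty$ elsewhere.
* Replace $\tau$ by $\max\{\tau,\sup_S\hat f-2\epsilon_k\}$ and prune.

A visit interrupted by the horizon outputs $U\equiv\infty$ and leaves $\tau$ unchanged.

## 4 Performance Analysis

### 4.1 Regret Analysis

**Theorem 1.** *For all fixed $m,d\ge1$ and $\nu\in(0,\infty]$,*
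$$R_m^*(T)=T^{\frac{1+z}{2+z}+o(1)}.$$
*More precisely, the following hold for large $T$.*

*(a) Box-ThreDS satisfies (S1)–(S4). With probability at least $1-\delta_0/T$,*
$$\max\{R(T)/T,\ \Delta(T)\}\le C(\log T/T)^{1/(2+z)}.$$
*For finite integer $\nu$, this holds with $(1+\eta)z$ in place of $z$.*

*(b) Let $0<\theta<z$. For every $m$-point shrinking algorithm there is an $f$ on which, under Gaussian noise of variance $\sigma_0^2$,*
$$\min\{\mathbb ER(T)/T,\ \mathbb E\Delta(T)\}\ge c\,T^{-1/(2+\theta)}.$$
*The bound on $\mathbb E\Delta(T)$ requires only (S1)–(S3).*

We outline the proof here and give the details in Appendix A. Part (a) rests on the accuracy of the local interpolant.

**Lemma 1.** *If $C_0$ is large enough, then for every nonempty $S\subset Q\in\Pi_k$ and every $\|f\|\le B$, the points of Sec. 3.2 satisfy $|f-\sum_jf(y_j)\ell_j|\le\epsilon_k$ on $S$.*

For part (b), we take a function whose range has length at most $\epsilon$. A visit then needs about $\epsilon^{-2}$ samples to prune anything, and it can prune only where $\sigma_Z=O(\epsilon)$.

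**Lemma 2.** *There are constants $c,\bar\epsilon>0$, independent of $m$, with the following property. Suppose that $\epsilon\le\bar\epsilon$ and*
$$T\epsilon^2\,V_m(2\epsilon/B)\le2\sigma_0^2\delta_0.$$
*Then on $f_\epsilon(x)=-\epsilon\,\omega(x)\|x\|_2^2/d$ with Gaussian noise of variance $\sigma_0^2$, rules (S1)–(S3) imply $\mathbb E\Delta(T)\ge c\epsilon$. Together with (S4), they imply $\mathbb ER(T)\ge cT\epsilon$.*

It remains to show that no arrangement of $m$ points controls a substantially larger volume than the best box.

**Theorem 2.** *For every $0<\theta<z$, we have $V_m(\epsilon)\le C\epsilon^\theta$ for all $\epsilon>0$. Moreover, $V_m(\epsilon)=\epsilon^{z+o(1)}$ as $\epsilon\to0$.*

The difficulty is that $Z$ may depend on $\epsilon$. Its points may cluster at several scales or lie near curves, and $\{\sigma_Z\le\epsilon\}$ need not resemble a box. We treat all these degenerations at once by passing to a compact family of polynomial systems on $\mathbb C^d$.

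Let $\mathcal P_m$ be the space of real polynomials of degree at most $m$, with the monomials as an orthonormal basis. Put $N=\dim\mathcal P_m-m\ge1$. For an orthonormal tuple $\mathbf P=(P_1,\dots,P_N)$ in $\mathcal P_m$ and $p\in\mathcal X$, define
$$\varphi_{\mathbf P,p}(\zeta)=\tfrac12\log\Big(\sum_{j=1}^N|P_j(\zeta)|^2+\sum_{i=1}^d|\zeta_i-p_i|^{2\nu}\Big),\qquad\zeta\in\mathbb C^d.$$
Terms with exponent $2\nu$ are omitted throughout when $\nu=\infty$.

**Lemma 3.** *For every $0<\theta<z$ and compact $K\subset\mathbb C^d$,*
$$\sup_{\mathbf P,p}\int_Ke^{-2\theta\varphi_{\mathbf P,p}}<\infty.$$

Theorem 2 follows by showing that a real sublevel set of volume $v$ forces a complex sublevel set of volume almost $v^2$.

### 4.2 The Grid Size Required for Order Optimality

**Theorem 3.** *(a) For the Matérn-$\nu$ kernel and fixed $m$, we have $R_m^*(T)=T^{(\nu+d)/(2\nu+d)+o(1)}$ if and only if*
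$$m\ge\binom{\lceil\nu\rceil+d-1}{d}.$$

*(b) For the SE kernel, $z\ge d\,(d!\,m)^{-1/d}$, and the ratio of the two sides tends to one as $m\to\infty$. If $m=m(T)$ may grow, then $R_m^*(T)\le\sqrt T(\log T)^{O(1)}$ if and only if*
$$m(T)=\Omega\big((\log T/\log\log T)^d\big).$$

For $\nu=3/2$ the exact requirement is $d+1$ points, and for $\nu=5/2$ it is $(d+1)(d+2)/2$.

GP-ThreDS does not literally satisfy our rules. For example, it also uses tests of constant confidence. We therefore analyze it directly.

**Proposition 1.** *Run GP-ThreDS as described in [1, Sec. 3] with the SE kernel, Hölder exponent $1$, Hölder constant $L\ge1$, a fixed regularizer $\lambda>0$ and initial range $[-1,0]$. For every large $T$, there is an $f$ satisfying the assumptions of [1] on which, even with zero noise,*
$$R(T)\ge T^{(d+1)/(d+2)}/(\log T)^C.$$

**Remark 1.** For this kernel, [1, Theorem 1] states a bound of $\tilde O(\sqrt T)$. Its proof absorbs into the constant a quantity $L_0$ that bounds the number of high-performing nodes in an epoch. In our example this number is polynomial in $T$.

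### 4.3 The Price of Forgetting

We now keep the limit of $m$ points per confidence bound, but let different bounds share samples.

**Theorem 4.** *Consider the SE kernel and $m\ge2$. Put $D=\lfloor\sqrt{m-1}\rfloor$ and $z'=2d/(D+2)$. There is an algorithm that prunes as in (S3) and computes each value $U(x)$ from the sample means at no more than $m$ points. With probability at least $1-\delta_0/T$, it satisfies $U\ge f$ everywhere and*
$$\Delta(T)\le C(\log T/T)^{1/(2+z')}.$$

For $m=2$ we have $z=d-\frac12$ and $z'=2d/3$. Forgetting thus already costs a power of $T$ in every dimension $d\ge2$.

More generally, suppose that the target is $\Delta(T)\le T^{-1/(2+\eta)+o(1)}$ with $\eta\in(0,1)$. By Theorems 1(b) and 3(b), tests that forget need
$$m\ge(d/\eta)^d/d!\ge\eta^{-d}.$$
With sharing, $D=\lfloor2d/\eta\rfloor-1$ suffices, so $m\le4d^2/\eta^2$ points are enough.

Theorem 4 follows from an interpolation formula whose length does not depend on $d$.

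**Lemma 4.** *Fix $D\ge1$, let $M$ be a large integer, and put $\mathcal G=\mathcal X\cap M^{-2}\mathbb Z^d$. For every $x\in\mathcal X$ there are points $y_0,\dots,y_{D^2}\in\mathcal G$ and weights $\lambda_i$ with $\sum_i|\lambda_i|\le C$ such that*
$$\Big|f(x)-\sum_i\lambda_if(y_i)\Big|\le C\|f\|_{C^{D+1}}M^{-D-2}\quad\text{for all }f\in C^{D+1}(\mathcal X).$$

## 5 Conclusion

We determined the optimal regret exponent of domain shrinking with $m$-point tests that use only their own samples. Constant grids attain the minimax exponent for Matérn kernels above an exact size, and never do so for the SE kernel.

Two questions remain open. Our bounds for fixed $m$ match only up to $T^{o(1)}$. For tests that share samples, we have an upper bound on accuracy, but neither a matching lower bound nor a cumulative regret bound.

## Appendix A: Detailed Proofs

We first state three external results. We then prove the theorems, followed by the lemmas and the proposition.

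**Semicontinuity** [19, Main Theorem 0.2]. Let $\varphi\not\equiv-\infty$ be plurisubharmonic (psh) on a domain in $\mathbb C^d$, and let $K$ be a compact subset. Let $c_K(\varphi)$ be the supremum of those $\theta\ge0$ for which $e^{-2\theta\varphi}$ is integrable near $K$. If psh functions $\varphi_n$ converge to $\varphi$ in $L^1_{\rm loc}$, then:

1. $\liminf_n c_K(\varphi_n)\ge c_K(\varphi)$;
2. for $\theta<c_K(\varphi)$, we have $e^{-2\theta\varphi_n}\to e^{-2\theta\varphi}$ in $L^1$ on a neighborhood of $K$.

The convergence hypothesis holds whenever $e^{\varphi_n}\to e^\varphi$ locally uniformly, by the compactness theorem for subharmonic functions [24, Theorem 4.1.9]. The functions we use are logarithms of sums of positive powers of moduli of holomorphic functions, so they are psh.

**Yomdin–Gromov lemma** [20]. Let $r\ge1$ be an integer. A semialgebraic set $Y\subset[-1,1]^n$ of dimension at most $d$ is covered by the images of at most $C$ maps $(0,1)^d\to Y$ of class $C^r$, whose partial derivatives up to order $r$ are bounded by one. Here $C$ depends only on $n$, $r$, and the number and degrees of the polynomials defining $Y$.

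**Remez inequality** [25]. If $P$ has degree at most $n$ and $\max_{\mathcal X}|P|=1$, then $\operatorname{vol}\{x\in\mathcal X:|P(x)|\le t\}\le4d\,t^{1/n}$.

### A.1 Proof of Theorem 1

*Part (a).* In this part, $z$ denotes the sum of the weights used by the algorithm.

In a completed visit, all sample means are within $\epsilon_k/(2m)$ of their expectations, except with probability $\delta_0/T^2$. In that case (2) and Lemma 1 give
$$|\hat f-f|\le2\epsilon_k\quad\text{on }S.\tag{3}$$
This holds for every $S$ and every function in the ball, which proves (S2). Rule (S1) is immediate.

With probability at least $1-\delta_0/T$, (3) holds in all completed visits. On this event $\tau\le f^*$ throughout, which proves (S3), and no maximizer is pruned.

The first sweep of epoch $k$ visits a box containing a maximizer, so afterwards $\tau\ge f^*-4\epsilon_k$. Every survivor of the second sweep therefore satisfies
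$$f(x)\ge U(x)-4\epsilon_k\ge f^*-8\epsilon_k.$$
Each query of epoch $k$ thus costs at most $16\epsilon_k$. For $k=0$ this follows from $C_0\ge B$.

Since $2^{kz}\le|\Pi_k|\le2^{d+kz}$, epoch $k$ has at most $C2^{k(z+2)}\log T$ queries. Choose an integer $J$ with $2^{J(z+2)}\asymp T/\log T$, with a constant small enough that epoch $J$ is completed. Then
$$\Delta(T)\le8\epsilon_J,\qquad R(T)\le C2^{J(z+1)}\log T+CT2^{-J}\le CT2^{-J}.$$

To verify (S4), suppose that $\operatorname{vol}(A_T)\ge1/2$. Every completed sweep then visits at least half of the boxes in its partition. For large $T$, its length in epoch $k$ is within a factor $C(d)$ of $2^{k(z+2)}ms_0$. The same upper bound holds for an incomplete sweep.

The last completed sweep therefore contains at least $c_1T$ queries. We may take $c_1=c_1(d,\nu)$, because $z\le2d\max\{1,1/\nu\}$. The epoch index of this sweep tends to infinity with $T$, so its boxes eventually have diameter at most $1/16$.

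The boxes meeting a given ball of radius $1/16$ have total volume at most $1/4$. Hence at least half of the visits in this sweep avoid the ball. All its visits have equal length, so (S4) holds with $\kappa_0=\min\{1/16,c_1/2\}$.

*Part (b).* By Theorem 2, the condition of Lemma 2 holds for $\epsilon=cT^{-1/(2+\theta)}$ with $c$ small.

The failure event in (a) adds $O(1)$ to the expected regret. Letting $\theta\uparrow z$, and $\eta\downarrow0$ where needed, gives the exponent of $R_m^*(T)$. ∎

### A.2 Proof of Theorem 2

*Reduction to polynomials.* We may assume that $Z$ is nonempty. The polynomials in $\mathcal P_m$ that vanish on $Z$ form a space of dimension at least $N$. Choose an orthonormal tuple $\mathbf P$ in it. Since $\|P_j\omega\|\le C$, we have $|P_j|\le C\sigma_Z$ on $\mathcal X$.

If $\nu<\infty$, a bump centered at $x$ also gives $\sigma_Z(x)\ge c\operatorname{dist}(x,Z)^\nu$. After rescaling $\epsilon$ by a constant and taking a union over $p\in Z$, it suffices to bound the volume of
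$$E=\{x\in\mathcal X:\ |P_j(x)|\le\epsilon\text{ for all }j,\ \ |x-p|\le\rho\},\qquad\rho=\epsilon^{1/\nu},$$
uniformly in $\mathbf P$, $p$ and $\epsilon\le1$. For the SE kernel, $\rho=1$ and the last constraint is vacuous. Assume that $\operatorname{vol}(E)>0$.

*A chart with a large Jacobian.* Fix $\theta'\in(\theta,z)$ and an integer $r\ge2$ with $\theta'-d/r\ge\theta$. Apply the Yomdin–Gromov lemma to
$$Y=\{((x-p)/\rho,\ \mathbf P(x)/\epsilon):x\in E\}\subset[-1,1]^{d+N}.$$
For a chart $(\Phi_1,\Phi_2)$, put $\chi=p+\rho\Phi_1$. Then $\mathbf P\circ\chi=\epsilon\Phi_2$.

The images of at most $C$ such maps $\chi$ cover $E$. By the area formula, one of them has a point $u_0$ with
$$|\det D\chi(u_0)|\ge c\operatorname{vol}(E).\tag{4}$$

*Complexification.* Let $\tilde\chi(v)$ be the Taylor polynomial of $\chi(u_0+v)$ of degree $r-1$, viewed as a map $\mathbb C^d\to\mathbb C^d$. For $|v|\le1$ we have $|\tilde\chi(v)-p|\le C\rho$.

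The polynomial map $\mathbf P\circ\tilde\chi$ has bounded degree and bounded coefficients. Its coefficients of degree below $r$ are the Taylor coefficients of $\epsilon\Phi_2$ at $u_0$, so they are at most $\epsilon$ in absolute value.

On the polydisc $\mathbb D=\{v\in\mathbb C^d:|v|\le\epsilon^{1/r}\}$ we therefore have $|\mathbf P\circ\tilde\chi|\le C\epsilon$. It follows that $\tilde\chi(\mathbb D)$ lies in a fixed compact set, and that $e^{\varphi_{\mathbf P,p}}\le C\epsilon$ on $\tilde\chi(\mathbb D)$. Lemma 3 and Markov's inequality give
$$\operatorname{vol}_{2d}(\tilde\chi(\mathbb D))\le C\epsilon^{2\theta'}.$$

By Bézout's theorem, a point has at most $r^d$ preimages under $\tilde\chi$ at which the Jacobian is nonzero. The real Jacobian is $|\det D\tilde\chi|^2$, which satisfies the sub-mean value inequality. Hence
$$\pi^d\epsilon^{2d/r}|\det D\chi(u_0)|^2\le\int_{\mathbb D}|\det D\tilde\chi|^2\le r^d\operatorname{vol}_{2d}(\tilde\chi(\mathbb D))\le C\epsilon^{2\theta'}.$$
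With (4), this yields $\operatorname{vol}(E)\le C\epsilon^{\theta'-d/r}\le C\epsilon^\theta$.

*The reverse inequality.* Apply Lemma 1 with $S=Q$ to functions vanishing on $Z=\{y_j\}$. This gives $\sigma_Z\le\epsilon_k/B$ on a box of volume at least $2^{-d-k\sum_iw_i}$. Letting $\eta\downarrow0$ where needed gives $V_m(\epsilon)\ge\epsilon^{z+o(1)}$. ∎

### A.3 Proof of Theorem 3

*Part (a).* By Theorem 1, the stated exponent is attained exactly when $z=d/\nu$. Since $w_i\ge1/\nu$, this holds exactly when $w=(1/\nu,\dots,1/\nu)$ is admissible. For this vector, $\Lambda(w)$ consists of the multi-indices of degree at most $\lceil\nu\rceil-1$.

*Part (b), fixed $m$.* The unit cubes $\alpha+[0,1)^d$ with $\alpha\in\Lambda(w)$ cover the simplex $\{v\ge0:\langle w,v\rangle<1\}$. For a minimizer $w$, the AM–GM inequality then gives
$$m\ge\frac1{d!\prod_iw_i}\ge\frac{(d/z)^d}{d!}.$$
Conversely, equal weights give $z\le d/n$ whenever $\binom{n+d-1}{d}\le m$. The largest such $n$ is asymptotic to $(d!\,m)^{1/d}$.

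*Part (b), necessity.* Constants from here on do not depend on $m$. Put $n=\lceil dm^{1/d}\rceil$. Then $\binom{n+d}{d}\ge(1+n/d)^d>m$, so some $P$ of degree at most $n$ vanishes on $Z$ and has $\max_{\mathcal X}|P|=1$.

The absolute values of the coefficients of $P$ sum to at most $C^n$, by Bernstein's growth inequality and Cauchy's estimates. Thus $\|P\omega\|\le(C\sqrt n)^n$ and $|P|\le(C\sqrt n)^n\sigma_Z$. The Remez inequality gives
$$V_m(\epsilon)\le C\sqrt n\,\epsilon^{1/n}.$$

If the growth condition fails, then $n=o(\log T/\log\log T)$ along a subsequence. Fix any $b>0$ and take $\epsilon=T^{-1/2}(\log T)^b$. Along the subsequence, $V_m(2\epsilon/B)$ decays faster than every power of $1/\log T$. Lemma 2 then gives $R_m^*(T)\ge c\sqrt T(\log T)^b$, and $b$ was arbitrary.

*Part (b), sufficiency.* Choose $n\asymp\log T/\log\log T$ with $n^d\le m$. By the derivative bound of Sec. 2.2, polynomials of degree below $n$ approximate $f$ within $B(Ch)^n$ on a cube of side $h$. This is at most $T^{-2}$ for $h=1/\lceil(\log T)^b\rceil$ and a large constant $b$.

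Run Box-ThreDS with this polynomial space, these cubes in every epoch, $n^d$ in place of $m$, and $\epsilon_k=B2^{-k}$. A completed visit has $s_k\le T$, so $\epsilon_k\ge\sigma_0/\sqrt T$. Its interpolation error is at most $(1+2n^d)T^{-2}\le\epsilon_k$.

The argument of Appendix A.1, including the verification of (S4), now applies with $|\Pi_k|$ independent of $k$. Epoch $k$ has at most $4^k(\log T)^C$ queries, so the regret is $\sqrt T(\log T)^{O(1)}$. ∎

*The table in Sec. 1.2.* The listed weights are admissible. To check optimality, assume $w_1\le w_2$ and recall that $w_1\ge1/m$.

* If $w_2<1$, then $|\Lambda(w)|\ge3$.
* If $w_1+w_2<1$, then $\Lambda(w)$ contains the exponents of $1,x,x^2,y,xy$. If it contains no others, then $w_1\ge1/3$ and $w_2\ge1/2$.
* If $w_1+w_2<2/3$, it also contains the exponents of $x^3$ and $x^2y$.

### A.4 Proof of Theorem 4

Take $M=\lceil(T/\log T)^{1/(2d+2D+4)}\rceil$ and query every point of $\mathcal G$ at least $\lfloor T/|\mathcal G|\rfloor$ times. With probability at least $1-\delta_0/T$, every sample mean has error at most
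$$C\sqrt{M^{2d}\log T/T}\le CM^{-D-2}.$$

Insert the sample means into the formula of Lemma 4, which uses $D^2+1\le m$ points. The resulting estimate satisfies $|\hat f-f|\le\epsilon:=CM^{-D-2}$ on $\mathcal X$.

Set $U=\hat f+\epsilon$ and $\tau=\sup\hat f-\epsilon$. Then $U\ge f$, $\tau\le f^*$, and every survivor is within $4\epsilon$ of optimal. Finally, $M^{-D-2}\le(\log T/T)^{1/(2+z')}$. ∎

### A.5 Proof of Lemma 1

By the choice of weights, there is a finite noninteger $\nu'\le\nu$ with $\nu'w_i\ge1$ for all $i$. The RKHS ball is bounded in $C^{\nu'}$.

Expand $f$ to degree $\lfloor\nu'\rfloor$ at a corner $a$ of $Q$. The remainder on $Q$ is at most $C\max_i2^{-kw_i\nu'}\le C2^{-k}$. For $\alpha\notin\Lambda(w)$, we have $|(x-a)^\alpha|\le2^{-k\langle w,\alpha\rangle}\le2^{-k}$ on $Q$. The other terms belong to $\mathcal V$, because $\Lambda(w)$ is downward closed.

Hence some $P\in\mathcal V$ satisfies $|f-P|\le C2^{-k}$ on $Q$. By (2), the interpolation error is at most $(1+2m)C2^{-k}$. ∎

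### A.6 Proof of Lemma 2

We have $-\epsilon\le f_\epsilon\le0$ and $f_\epsilon^*=0$. Choose $\bar\epsilon$ so that $\|f_\epsilon\|\le B/2$, and put $\delta=\delta_0/T$.

Condition on the history before a visit. This fixes its grid $Z$ and its test. Let $\mathbb P$ and $\mathbb Q$ be the laws of the visit when the test is run on $f_\epsilon$ and on the zero function. Let $\bar r$ be the expected regret of the visit under $\mathbb P$. The chain rule gives
$$\mathrm{KL}(\mathbb P\|\mathbb Q)=\frac1{2\sigma_0^2}\,\mathbb E_{\mathbb P}\sum_{t\in\text{visit}}f_\epsilon(x_t)^2\le\frac{\epsilon\bar r}{2\sigma_0^2}.$$
Fix $x$ and consider the event $\mathcal E=\{U(x)<0\}$.

Suppose first that $\sigma_Z(x)>2\epsilon/B$. Then some $g$ vanishes on $Z$ and has $\|g\|\le B/2$ and $g(x)\ge\epsilon$. The function $f_\epsilon+g$ lies in the ball, is nonnegative at $x$, and induces the same law $\mathbb P$. Rule (S2) gives $\mathbb P(\mathcal E)\le\delta$.

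For any other $x$, rule (S2) gives $\mathbb Q(\mathcal E)\le\delta$. By the Donsker–Varadhan inequality,
$$\mathbb P(\mathcal E)\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\log\mathbb E_{\mathbb Q}e^{\mathbf 1_{\mathcal E}}\le\frac{\epsilon\bar r}{2\sigma_0^2}+2\delta.$$

Let $F$ be the union of the sets $\{U<0\}$ over all visits, of which there are at most $T$. Integrating over $x$ and summing over visits gives
$$\mathbb E\operatorname{vol}(F)\le2\delta_0+\frac{\epsilon\,V_m(2\epsilon/B)}{2\sigma_0^2}\,\mathbb ER(T)\le3\delta_0,$$
where the last step uses $R(T)\le T\epsilon$.

If no threshold exceeds zero, then every pruned point belongs to $F$. By (S3) and Markov's inequality, $\operatorname{vol}(A_T)\ge1/2$ with probability at least $1-7\delta_0\ge1/2$.

On this event, $A_T$ contains a point with first coordinate at least $1/4$, so $\Delta(T)\ge c\epsilon$. Under (S4), at least $\kappa T$ queries also lie at distance at least $\kappa$ from the origin. Each of them costs at least $c\kappa^2\epsilon$. ∎

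### A.7 Proof of Lemma 3

We first show that $\varphi=\varphi_{\mathbf P,p}$ satisfies $c_{\{\zeta_0\}}(\varphi)\ge z$ at every $\zeta_0\in\mathbb C^d$. If $\nu<\infty$ and $\zeta_0\ne p$, then $\varphi$ is bounded near $\zeta_0$ and there is nothing to prove. In the remaining cases, translate $\zeta_0$ to the origin.

*Step 1: the colength is at most $m$.* Let $\mathcal O$ be the ring of holomorphic germs at the origin, $\mathfrak m$ its maximal ideal, and $I=(P_1,\dots,P_N)$. Complex polynomials of degree at most $m$ map isomorphically onto $\mathcal O/\mathfrak m^{m+1}$. The $P_j$ are linearly independent, so
$$\dim\mathcal O/(I+\mathfrak m^{m+1})\le m.$$
The chain $I+\mathfrak m^i$, $0\le i\le m+1$, therefore has two equal consecutive terms. Nakayama's lemma gives $\mathfrak m^i\subset I$ for some $i\le m$. Hence $\dim\mathcal O/I\le m$.

*Step 2: degeneration to monomials.* Choose $u\in(0,\infty)^d$ with rationally independent coordinates. Each nonzero germ has a unique *initial exponent*, namely the exponent $\alpha$ in its power series that minimizes $\langle u,\alpha\rangle$.

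Let $\Gamma$ be the set of initial exponents of nonzero elements of $I$. It is upward closed. The monomials with exponents outside $\Gamma$ are linearly independent modulo $I$, so
$$|\mathbb N_0^d\setminus\Gamma|\le m.\tag{5}$$

Let $\alpha_1,\dots,\alpha_s$ be the minimal elements of $\Gamma$, and choose $g_j\in I$ with initial term $\zeta^{\alpha_j}$. Write $t^u\zeta=(t^{u_1}\zeta_1,\dots,t^{u_d}\zeta_d)$. On a small polydisc, define for $0<t\le1$
$$\psi_t(\zeta)=\tfrac12\log\Big(\sum_j\big|t^{-\langle u,\alpha_j\rangle}g_j(t^u\zeta)\big|^2+\sum_i|\zeta_i|^{2\nu}\Big).$$

Since $g_j\in I$, we have $\psi_t(\zeta)\le\varphi(t^u\zeta)+C_t$ near the origin. Thus $c_{\{0\}}(\psi_t)\le c_{\{0\}}(\varphi)$ for every $t>0$.

As $t\to0$, the rescaled germs converge uniformly to the monomials $\zeta^{\alpha_j}$. Let $\psi_0$ be the corresponding limit function. Part 1 of the semicontinuity theorem gives $c_{\{0\}}(\varphi)\ge c_{\{0\}}(\psi_0)$.

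*Step 3: the monomial integral.* Write $|\zeta_i|=e^{-v_i}$ with $v\in(0,\infty)^d$. Then
$$-\psi_0\le\mu(v):=\min\Big\{\min_{\alpha\in\Gamma}\langle v,\alpha\rangle,\ \nu\min_iv_i\Big\}.$$
If $\mu(v)>0$, then $w=v/\mu(v)$ has $w_i\ge1/\nu$ and $\Lambda(w)\cap\Gamma=\emptyset$. By (5), $w$ is admissible. Therefore $\mu(v)\le\|v\|_1/z$ for all $v$.

For $\theta<z$, integration in polar coordinates gives
$$\int_{|\zeta|<1}e^{-2\theta\psi_0}\le(2\pi)^d\int_{(0,\infty)^d}e^{-2(1-\theta/z)\|v\|_1}\,dv<\infty.$$
This proves $c_{\{0\}}(\varphi)\ge z$.

*Step 4: uniformity.* By compactness of $K$, we now have $c_K(\varphi_{\mathbf P,p})\ge z$ for every $(\mathbf P,p)$. By part 2 of the semicontinuity theorem, $\int_Ke^{-2\theta\varphi_{\mathbf P,p}}$ is a finite continuous function of $(\mathbf P,p)$. These parameters range over a compact set, so the integral is bounded. ∎

### A.8 Proof of Lemma 4

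The grid is invariant under the reflections $x_i\mapsto1-x_i$, so we may assume $x\in[0,1/2]^d$. We may also assume $\|f\|_{C^{D+1}}\le1$. Expand in base $M$:
$$M^2x=a_0+a_1M^{-1}+\dots+a_DM^{-D}+e,$$
where $a_0\in\mathbb N_0^d$, $a_j\in\{0,\dots,M-1\}^d$ for $j\ge1$, and $|e|\le M^{-D}$. Use the digits as the coefficients of a curve:
$$\gamma(t)=M^{-2}(a_0+a_1t+\dots+a_Dt^D).$$

For $0\le t\le D^2$, every coordinate of $\gamma(t)-\gamma(0)$ lies in $[0,C/M]$. For large $M$, this part of the curve therefore lies in $\mathcal X$, and $y_i=\gamma(i)\in\mathcal G$ for $i=0,\dots,D^2$. Moreover,
$$|\gamma(1/M)-x|\le M^{-D-2},\qquad|\gamma(1/M)-y_0|\le M^{-2}.$$

Let $\lambda_i$ be the value at $1/M$ of the $i$th Lagrange polynomial for the nodes $0,\dots,D^2$. Then $|\lambda_0|\le C$. For $i\ge1$ the Lagrange polynomial vanishes at zero, so $|\lambda_i|\le C/M$.

Let $P$ be the Taylor polynomial of $f$ of degree $D$ at $y_0$. Since $P\circ\gamma$ has degree at most $D^2$,
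$$P(\gamma(1/M))=\sum_i\lambda_iP(y_i).$$
The remainder $f-P$ is zero at $y_0$, is $O(M^{-D-1})$ at the other $y_i$, and is $O(M^{-2D-2})$ at $\gamma(1/M)$. Hence
$$\Big|f(\gamma(1/M))-\sum_i\lambda_if(y_i)\Big|\le CM^{-D-2}.$$
The Lipschitz continuity of $f$ completes the proof. ∎

### A.9 Proof of Proposition 1

Take $f=f_\epsilon$ from Lemma 2 with $\epsilon=2^{-J-1}$, where $J$ is chosen below. For large $J$, this function is $L$-Lipschitz and has norm at most $B/2$.

Let $\mu_s$ and $\sigma_s$ be the posterior mean and standard deviation after $s$ queries within a test. With zero noise, the standard feature-space formulas give
$$|f-\mu_s|\le\tfrac B2\sigma_s,\qquad\sigma_s^2\ge\frac{\lambda}{\lambda+s}.\tag{6}$$
The confidence multiplier in [1] is at least $B$. Every upper confidence bound is therefore at least $f$, and every lower confidence bound is at most $-B\sigma_s/2$.

Let $c_*\in(0,1/2)$ be the hyperparameter of GP-ThreDS. As long as each epoch accepts a leaf, the threshold update gives
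$$\tau_k=-(1+2c_*(k-1))\,2^{-k}\in[-k2^{-k},-2^{-k}].$$
For $k\le J$ we have $f>\tau_k$ everywhere, so no test on a nonempty grid is negative. Since $L\ge1$, the fill distance is below $2^{-k-1}$, and the grid of a node meets each of its unidentified leaves.

Each run of the random walk thus descends directly to a new leaf and accepts it. By induction, epoch $k\le J$ accepts all $2^{kd}$ leaves and runs at most $C2^{kd}$ tests.

The grids have bounded size [1, Lemma 4], and the information gain is $O((\log T)^{d+1})$ [2]. The sample cap in epoch $k$ is therefore at least $c4^k$, and at most $C4^k(\log T)^{d+1}$ whenever the latter is below $T$. We can thus choose $J$ with
$$2^{J(d+2)}\asymp T/(\log T)^{d+1}$$
so that epoch $J$ ends before time $T$.

A leaf in epoch $J$ is accepted only when the cap is reached or a lower confidence bound reaches $\tau_J$. By (6), either event requires at least $c4^J/J^2$ queries in that leaf. Half of the $2^{Jd}$ leaves lie in $\{x_1\ge1/2\}$, where each query costs at least $c2^{-J}$. Hence
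$$R(T)\ge c\,2^{J(d+1)}/J^2\ge T^{(d+1)/(d+2)}/(\log T)^C.$$
∎
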